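# Non-Markovian State Aggregation with Sample Complexity Logarithmic in the Number of Models

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Reinforcement Learning
3. Feature Reinforcement Learning
4. Learning the Aggregation
5. Conclusion

## 1 Introduction

An agent in a general environment never sees the same history twice, so it needs some prior knowledge in order to learn. One form of such knowledge is a list of $N$ candidate models. If the list contains the true environment, the MERL algorithm of Lattimore, Hutter and Sunehag [10] is $\epsilon$-optimal, with probability $1-\delta$, at all but

$$\tilde O\left(\frac{N}{\epsilon^2(1-\gamma)^3}\log^2\frac{N}{\delta\epsilon(1-\gamma)}\right)\tag{1}$$

time steps. Johnston [9, Theorem 1] extends this bound to lists that contain only an exact $Q^*$-aggregation of the environment, in the sense of Hutter [8]. The aggregated process need not be Markov.

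Bound (1) is linear in $N$ and gains nothing from the aggregations being small. This limits its use, since natural classes of feature maps are exponentially large even when every map has few states.

We show that the dependence on $N$ can be made logarithmic, and we determine the exact cost in $\epsilon$ of doing so. Suppose there are $A$ actions and each aggregation has at most $S$ states, with $S\ge3$. Let $\tau$ be the *Turán number*, the largest number of edges in an $A$-partite graph on $S$ vertices. Thus $\tau=\lfloor S^2/4\rfloor$ for two actions, and $\tau=\binom S2$ when $A\ge S$. Under Johnston's hypothesis we prove the following.

- **Theorem 1.** A randomised agent has sample complexity at most
$$\left(\frac{64A}{1-\gamma}\right)^{2S^2+1}\left(\frac{4A}{(1-\gamma)^2\epsilon}\right)^{\tau+1}\log\frac{4N}{\delta}.$$
For fixed $S$, this is polynomial in $A$, $1/\epsilon$ and $1/(1-\gamma)$.
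- **Theorem 2.** The joint dependence on $\epsilon$, $N$ and $\delta$ is optimal. Fix $S$, $A$ and $\gamma\ge1-1/(4S^3)$. For small $\epsilon$ and sufficiently large classes, the minimax sample complexity is $\Theta\big(\epsilon^{-(\tau+1)}\log(N/\delta)\big)$.
- **Theorem 3.** For any $S$, a deterministic agent has sample complexity $O\big(N\epsilon^{-2}(1-\gamma)^{-3}\log(8/\delta)\big)$ for all $\epsilon$ at once. So (1) is also improved when $N$ is too small for Theorem 1 to help.

Sections 2 and 3 give the definitions. Section 4 reviews earlier work and proves the three theorems.

## 2 Reinforcement Learning

The sets of actions, observations and rewards are finite. There are $A\ge2$ actions, and rewards lie in $[0,1]$. At time $t$ the agent has seen the history $h_t=o_1r_1a_1\dots o_tr_t$ and draws $a_t$ from its policy $\pi(\cdot|h_t)$. The environment $\mu$ then draws $o_{t+1}r_{t+1}$ from an arbitrary distribution depending on $(h_t,a_t)$. There are no resets. We write $E_t$ for expectation given $h_t$, and $[\![\cdot]\!]$ for an indicator.

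### 2.1 The Value Function

Fix $\gamma\in[0,1)$ and put $\theta:=1-\gamma$. The value of $\pi$ is $V^\pi(h_t)=E_t\sum_{k\ge0}\gamma^kr_{t+k+1}$. The optimal values are the unique bounded solution of

$$Q^*(h_t,a_t)=E[r_{t+1}+\gamma V^*(h_{t+1})\mid h_t,a_t],\qquad V^*(h)=\max_aQ^*(h,a).\tag{2}$$

Define the *gap* $g(h,a):=V^*(h)-Q^*(h,a)$, the expected gap $g_t:=E_t\,g(h_t,a_t)$, and the *loss* $\ell_t:=V^*(h_t)-V^\pi(h_t)$. These are nonnegative and satisfy

$$\ell_t=g_t+\gamma E_t\ell_{t+1}.\tag{3}$$

### 2.2 Sample Complexity

Time $t$ is a *mistake* if $\ell_t>\epsilon$, and $L^\epsilon_{\mu,\pi}$ is the total number of mistakes. As in [9, 10], a sample complexity bound is a bound on $L^\epsilon_{\mu,\pi}$ that holds with probability $1-\delta$.

We repeatedly use Ville's inequality: a nonnegative supermartingale with initial mean $m$ ever reaches $x$ with probability at most $m/x$. The next lemma will turn bounds on gaps into bounds on losses.

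**Lemma 1.** Let $R_t\in[0,1]$ and $y_t,u_t\ge0$ be functions of $h_t$ with $E_tR_{t+1}\ge R_t+y_t-u_t$. With probability at least $1-\delta/2$,
$$\sum_ty_t\le2\sum_tu_t+2\log(4/\delta).$$

**Proof.** Since $1\le2-R_t\le2$,
$$E_t(2-R_{t+1})\le(2-R_t)(1-y_t/2+u_t)\le(2-R_t)e^{-y_t/2+u_t}.$$
So $(2-R_t)\exp\sum_{s<t}(y_s/2-u_s)$ is a supermartingale starting at no more than 2. Apply Ville's inequality at level $4/\delta$. ∎

## 3 Feature Reinforcement Learning

A feature map $\phi$ sends histories to states in $\{1,\dots,S\}$. It is an *exact $Q^*$-aggregation* if $Q^*(h,\cdot)$ depends only on $\phi(h)$. Averaging the dynamics over the histories in each state, using any stochastic inverse of $\phi$, then gives an MDP whose optimal q-values satisfy $q(\phi(h),a)=Q^*(h,a)$ [8, Theorem 7].

Our agents use only the map and the q-values of such a model. A *model* is therefore a pair $(\phi_i,q_i)$, where the table $q_i$ has entries in $[0,1/\theta]$. Write
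$$v_i(s)=\max_aq_i(s,a),\qquad Q_i(h,a)=q_i(\phi_i(h),a),\qquad V_i(h)=v_i(\phi_i(h)).$$

The agent is given a class $\mathcal M$ of $N$ models. We say that $\mathcal M$ *contains an exact aggregation of $\mu$* if $Q_\star=Q^*$ for some unknown index $\star$. The hypothesis of [9, Theorem 1] implies this. Nothing is assumed about the accuracy of the other models.

## 4 Learning the Aggregation

### 4.1 Existing work

The closest results are [9, 10]. We know of no published improvement of (1) in this setting. The lower bound in [10] is linear in $N$, but it does not hold the size of the models fixed.

Maillard, Munos and Ryabko [11] and Ortner, Maillard and Ryabko [13] bound the regret of selecting among representations, one of which is Markov or nearly so. Dong, Van Roy and Zhou [4] allow a non-Markov representation, but it is given in advance.

For undiscounted episodic problems, Modi et al. [12] and Amortila et al. [2] show that selecting an abstraction can be statistically hard. In [2] this happens with only four abstract states. There is no conflict with Theorem 1: discounting such a problem makes its values depend on the stage, so $S$ grows with the horizon.

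Several of our tools come from elsewhere.

- Xie and Jiang [17] compare q-value functions in pairs, using the fact that two functions induce a small joint partition. Van der Laan, Syrgkanis and Kallus [16] test Bellman residuals against pairwise differences with a quadratic penalty. Both work offline, under coverage assumptions.
- Our weight update has the form of the Prod algorithm [3].
- Our exploitation rule is a version of inverse gap weighting [1, 5].
- Testing by betting is developed in [14], and optimistic agents for general environments in [15].
- The lower bound combines a combination lock with the trade-off familiar from apple tasting [6].

### 4.2 The Market Algorithm

Each model holds a share of a unit of wealth and bets on the temporal difference errors of the others. The agent acts on the wealth-weighted average of the q-values. It explores uniformly until it can be confident that this average is near *some* row of the true table, though possibly the wrong row.

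Any remaining error is then described by a pair of states of one table. Because of discounting, an error must either lose money or move to a pair whose values are further apart. Following it requires a rarely chosen action only when the two states prefer different actions. There are at most $\tau$ such pairs.

#### 4.2.1 Notation

Assume $S\ge3$, adding unused states if necessary, so that $\tau\ge2$. Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

**Throughout Section 4.2, all values, gaps and losses are multiplied by $\theta$.** They then lie in $[0,1]$, and a mistake means $\ell_t>\theta\epsilon$. Set
$$d=S^2,\quad c=\frac{\theta}{64A},\quad\eta=\frac{\theta^2\epsilon}{4A},\quad\zeta=c\eta,\quad\iota=\log\frac{4N}\delta,\quad B=\left\lceil\frac{\iota}{c^{d+1}\zeta^2}\right\rceil.$$

The temporal difference error of model $j$ is
$$z^j_t=Q_j(h_t,a_t)-\theta r_{t+1}-\gamma V_j(h_{t+1})\in[-1,1].$$
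By (2), $E[z_t^\star\mid h_t,a_t]=0$.

Let $\|\cdot\|$ be the maximum norm over actions. For a probability vector $p_t$ on the models and $y\in\mathbb R^A$, put
$$\bar Q_t=\sum_jp_t(j)Q_j(h_t,\cdot),\qquad\Delta_t(y)=\sum_jp_t(j)\|Q_j(h_t,\cdot)-y\|.$$
The function $\Delta_t$ is 1-Lipschitz, and $\|\bar Q_t-y\|\le\Delta_t(y)$.

For each model fix greedy actions $\alpha_i(s)\in\arg\max_aq_i(s,a)$. An unordered pair of distinct states $\{s,s'\}$ has *height* $|v_i(s)-v_i(s')|$. It is *split* if $\alpha_i(s)\ne\alpha_i(s')$. The split pairs form an $A$-partite graph, so there are at most $\tau$ of them.

Let $n_i(x)$ count the pairs of height greater than $x$, and let $k_i(x)$ count the split pairs among them. Define
$$\sigma_i(x)=[\![x\ge\eta]\!]\;c^{\,d+1+n_i(x)}\min\{x,\eta^{k_i(x)}\}.$$
This function is nondecreasing. Since $1+\binom S2\le d$, it satisfies

$$\sigma_i(x)\le c^{d+1}x,\qquad\sigma_i(\eta)\ge c^{2d}\eta^\tau.\tag{4}$$

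#### 4.2.2 Algorithm

**Algorithm 1.** Start with $p_1(i)=1/N$ and an empty list of *records*. At each time $t$, do the following.

1. **Choose the phase.** If no probe is in progress, count the records $y$, with multiplicity, for which $\Delta_t(y)\le2\zeta$. If there are at least $B$, then $t$ is an *exploitation step*. Otherwise append $\bar Q_t$ to the records and start a *probe*, which occupies times $t,\dots,t+d-1$.

2. **Act.** In a probe, choose $a_t$ uniformly. In an exploitation step, use
$$\pi(a|h_t)\propto\frac1{\eta+\max_{a'}\bar Q_t(a')-\bar Q_t(a)}.$$

3. **Set the stake $\lambda_t^{ij}$ of each model $i$ against each model $j$.**
   - In a probe begun at $t_0$, put $X_t=(Q_j-Q_i)(h_t,a_t)$ and $Y_t=\|(Q_j-Q_i)(h_t,\cdot)\|$. Define indicators for this pair and this probe by
   $$I_{t_0}=1,\qquad J_t=I_t[\![\,|X_t|=Y_t]\!],\qquad I_{t+1}=J_t[\![Y_{t+1}>Y_t]\!].$$
   The stake is $\lambda^{ij}_t=c_tJ_tX_t$, where $c_t=c^{\,d-(t-t_0)}$.
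   - In an exploitation step, the *anchor* of model $i$ is the least state $\hat s$ with $\Delta_t(q_i(\hat s,\cdot))\le3\zeta$. If there is none, $\lambda_t^{ij}=0$. Otherwise put $\chi=q_i(\hat s,a_t)-Q_i(h_t,a_t)$ and $\lambda^{ij}_t=\operatorname{sign}(\chi)\,\sigma_i(|\chi|)$ for every $j$.

4. **Settle the bets.** After observing $h_{t+1}$, put $b_t^{ij}=\lambda_t^{ij}z_t^j-8(\lambda_t^{ij})^2$ and
$$p_{t+1}(i)=p_t(i)\Big(1+\sum_jp_t(j)(b_t^{ij}-b_t^{ji})\Big).$$

Every stake has size at most $c\le1/128$, so $|b_t^{ij}|\le\frac32|\lambda_t^{ij}|$. Hence $p_{t+1}\ge p_t/2$ pointwise. By antisymmetry, $p_{t+1}$ sums to one. All the agent's variables are functions of the history, so the algorithm defines a stochastic policy.

#### 4.2.3 A sample complexity bound logarithmic in N

We drop the index $\star$ from $\phi,q,v,\alpha,n,k,\sigma$. An exploitation step is *lost* if model $\star$ has no anchor. Define $K=c^{-2d-1}\eta^{-\tau}$, $\Delta_t^*=\Delta_t(Q^*(h_t,\cdot))$ and
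$$\Gamma_t=\sum_jp_t(j)\Big(\lambda_t^{\star j}(z_t^j-z_t^\star)-16(\lambda_t^{\star j})^2\Big).$$

Three lemmas give the bound. The first limits what the true model can win. The second shows that it wins when the agent acts badly. The third counts the probes.

**Lemma 2.** Let $G_t\in[0,1]$ be functions of $(h_t,a_t)$, and let $\bar G_t=E_tG_t$. With probability at least $1-\delta/2$, for all $T$,
$$\sum_{t\le T}\big(\Gamma_t-G_t+\tfrac12\bar G_t\big)\le\log(2N/\delta).$$

**Lemma 3.** The functions $G_t$ can be chosen so that:

- (a) $\Gamma_t\ge G_t-\frac14$ always, and $\Gamma_t\ge G_t-\frac14\bar G_{t+1}$ unless $t+1$ is lost;
- (b) $\bar G_t\ge32c^{d+1}(\Delta_t^*)^2$ if a probe starts at $t$;
- (c) $g_t\le2A\eta+K\bar G_t/16$ if $t$ is an exploitation step that is not lost.

**Lemma 4.** With this choice, on the event of Lemma 2, no step is lost, $\sum_t\bar G_t\le4\iota$, and there are at most $(S+1)B$ probes.

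**Theorem 1.** Suppose $\mathcal M$ contains an exact aggregation of $\mu$, and let $\pi$ be the policy of Algorithm 1. With probability at least $1-\delta$,
$$L^\epsilon_{\mu,\pi}\le\left(\frac{64A}{1-\gamma}\right)^{2S^2+1}\left(\frac{4A}{(1-\gamma)^2\epsilon}\right)^{\tau+1}\log\frac{4N}\delta.$$

**Proof of Theorem 1.** Put $u_t=(g_t-2A\eta)_+\le1$. On the event of Lemma 2, the number of steps spent in probes is at most
$$d(S+1)B\le2d(S+1)c^{-d-3}\eta^{-2}\iota\le K\iota/4.$$
Here we used $\tau\ge2$ and $8d(S+1)\le128^{d-2}$. By Lemmas 3(c) and 4, exploitation steps contribute at most $K\iota/4$ to $\sum_tu_t$. Thus $\sum_tu_t\le K\iota/2$.

Let $R_t=(\ell_t-\theta\epsilon/2)_+$. Since $2A\eta=\theta^2\epsilon/2$, equation (3) gives $R_t\le u_t+\gamma E_tR_{t+1}$ at every history. Multiplying by $1+\theta$ gives
$$E_tR_{t+1}\ge R_t+\theta R_t-2u_t.$$
By Lemma 1 and a union bound, with probability at least $1-\delta$,
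$$\theta\sum_tR_t\le2K\iota+2\iota\le4K\iota.$$
Each mistake has $\theta R_t>2A\eta\ge4\eta$. So there are at most $K\iota/\eta$ mistakes, which is the stated bound. ∎

**Proof of Lemma 2.** Fix $t$ and write $p_{t+1}(\star)=p_t(\star)(1+w)$. Put
$$P=\sum_jp_t(j)\big((\lambda_t^{\star j})^2+(\lambda_t^{j\star})^2\big),\qquad\xi=\sum_jp_t(j)(\lambda_t^{\star j}-\lambda_t^{j\star}).$$
Both are functions of $(h_t,a_t)$. Expanding the update gives $w=\Gamma_t+\xi z_t^\star+8P$. By Cauchy–Schwarz, $w^2\le\frac92P$ and $\xi^2\le2P$.

Since $|w|\le\frac12$, we have $1/(1+w)\le e^{-w+w^2}$. Hoeffding's lemma [7] now gives
$$E\Big[\frac{e^{\Gamma_t}}{1+w}\,\Big|\,h_t,a_t\Big]\le e^{-7P/2}\,E[e^{-\xi z_t^\star}\mid h_t,a_t]\le e^{-7P/2+\xi^2/2}\le1.$$
Also $E_te^{-G_t}\le1-\bar G_t/2\le e^{-\bar G_t/2}$. Therefore
$$\frac1{Np_{T+1}(\star)}\exp\sum_{t\le T}\big(\Gamma_t-G_t+\tfrac12\bar G_t\big)$$
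is a supermartingale starting at one. Apply Ville's inequality and use $p_{T+1}(\star)\le1$. ∎

**Proof of Lemma 3.** We use the identity
$$z_t^j-z_t^\star=(Q_j-Q^*)(h_t,a_t)-\gamma(V_j-V^*)(h_{t+1})$$
and the elementary inequality

$$x-\gamma y\ge\theta x-y[\![y>x]\!]\qquad(x,y\ge0).\tag{5}$$

At a lost step $\Gamma_t=0$, and we take $G_t=0$. Two kinds of step remain.

*Probe steps.* Give the probe variables of the pair $(\star,j)$ a superscript $j$, and set
$$G_t=\tfrac\theta2c_t\sum_jp_t(j)J_t^j(Y_t^j)^2.$$
The action is uniform, so $E_tJ_t^j\ge I_t^j/A$. Hence

$$\bar G_t\ge32c\,c_t\sum_jp_t(j)I_t^j(Y_t^j)^2.\tag{6}$$

At $t=t_0$, Jensen's inequality gives (b).

We have $|V_j-V^*|(h_{t+1})\le Y^j_{t+1}$ and $16c_t\le\theta/2$. So (5) yields
$$\Gamma_t\ge G_t-c_t\sum_jp_t(j)I^j_{t+1}(Y^j_{t+1})^2.$$
If $t$ is not the last step of the probe, the subtracted term is at most $\bar G_{t+1}/16$. This follows from (6), $c_t=c\,c_{t+1}$ and $p_t\le2p_{t+1}$.

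At the last step the subtracted term is zero. Indeed, $I^j_{t_0+d}=1$ would require $Y^j_{t_0}<\dots<Y^j_{t_0+d}$. But $Y_t^j$ is determined by $(\phi_j(h_t),\phi(h_t))$, so it takes at most $d=S^2$ values. This proves (a) for probe steps.

*Exploitation steps that are not lost.* Let $s=\phi(h_t)$, let $\hat s$ be the anchor of $\star$, and write $\pi(a)=\pi(a|h_t)$. Put
$$\chi(a)=q(\hat s,a)-q(s,a),\qquad e_t=v(\hat s)-v(s),\qquad\hat g(a)=v(\hat s)-q(\hat s,a).$$
Then

$$g(h_t,a)=\hat g(a)+\chi(a)-e_t.\tag{7}$$

Set $G_t=\frac\theta2\sigma(|\chi(a_t)|)\,|\chi(a_t)|$.

The normalising constant in step 2 lies in $[1/\eta,A/\eta]$. The gaps of $\bar Q_t$ differ from $\hat g$ by at most $6\zeta\le\eta$. It follows that

$$\pi(a)\ge\frac{\eta}{2A(\eta+\hat g(a))},\qquad\sum_a\pi(a)\hat g(a)\le(A-1)\eta+\eta=A\eta.\tag{8}$$

The main step is to prove

$$\sigma(x)\,|e_t|\le\bar G_t/16\qquad\text{whenever }0\le x<|e_t|.\tag{9}$$

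We may assume $\eta\le x<y:=|e_t|$. Choose $a=\alpha(\hat s)$ if $e_t>0$, and $a=\alpha(s)$ if $e_t<0$. In both cases (7) gives $|\chi(a)|\ge y+\hat g(a)$. Keeping only this action in $\bar G_t$ and using (8),
$$\bar G_t\ge16c\,\sigma(y)\,\frac{\eta\,(y+\hat g(a))}{\eta+\hat g(a)}.$$
The pair $\{s,\hat s\}$ has height $y$, so $n(x)\ge n(y)+1$.

- If the pair is not split, then $\hat g(a)=0$, so $\bar G_t\ge16c\,\sigma(y)y$. Also $\sigma(x)\le c\,\sigma(y)$, and (9) follows.
- If the pair is split, we use $\bar G_t\ge16c\,\sigma(y)\eta$. Now $k(x)\ge k(y)+1$, so
$$y\min\{x,\eta^{k(x)}\}\le\eta\cdot y\,\eta^{k(y)}\le\eta\min\{y,\eta^{k(y)}\}.$$
Thus $\sigma(x)y\le c\,\eta\,\sigma(y)$, and (9) follows again.

To prove (c), note that the definition of $G_t$ and (9) give, respectively,
$$\sum_a\pi(a)|\chi(a)|\le\eta+\frac{2\bar G_t}{\theta\sigma(\eta)},\qquad|e_t|\le\eta+\frac{\bar G_t}{16\sigma(\eta)}.$$
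By (7) and (8), $g_t\le(A+2)\eta+3\bar G_t/(\theta\sigma(\eta))$. Then (4) and $3/\theta\le1/(16c)$ give (c).

To prove (a), let $x=|\chi(a_t)|$. If $x<\eta$, then $\Gamma_t=G_t=0$. Otherwise put $W=\sum_jp_t(j)(V_j-V^*)(h_{t+1})$, and let $y\ge0$ be any number with $|W|\le y+6\zeta$. Since $\|\bar Q_t-q(\hat s,\cdot)\|\le3\zeta$,
$$\Gamma_t\ge\sigma(x)\big(x-\gamma y-9\zeta-16\sigma(x)\big)\ge G_t-\sigma(x)\,y\,[\![y>x]\!].$$
The second inequality uses (5) and $9\zeta+16\sigma(x)\le25cx\le\theta x/2$. We choose $y$ according to what happens next, recalling that $p_t\le2p_{t+1}$.

- If a probe starts at $t+1$, take $y=2\Delta^*_{t+1}$. By (4) and (b), the subtracted term is at most $c^{d+1}y^2\le\bar G_{t+1}/8$.
- If $t+1$ is an exploitation step that is not lost, its anchor gives $|W-e_{t+1}|\le6\zeta$. Take $y=|e_{t+1}|$ and apply (9) at time $t+1$.
- If $t+1$ is lost, take $y=1$. The subtracted term is at most $c\le\frac14$.

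Since $\bar G_{t+1}\le1$, both parts of (a) follow. ∎

**Proof of Lemma 4.** Call a probe starting at $t$ *accurate* if $\Delta_t^*\le\zeta$. Its record is then within $\zeta$ of $q(\phi(h_t),\cdot)$.

At most $B$ accurate probes start in any one state of $\phi$. For suppose that $B$ have done so. At any later time in that state with $\Delta^*_t\le\zeta$, all $B$ of their records satisfy $\Delta_t(y)\le2\zeta$, so no probe starts.

We now show by induction that no step is lost. Time 1 starts a probe. Suppose no step up to $T$ is lost. Lemmas 2 and 3(a) give
$$\tfrac14\sum_{t\le T}\bar G_t\le\log(2N/\delta)+\tfrac14\le\iota.$$
By Lemma 3(b), at most $4\iota/(32c^{d+1}\zeta^2)<B$ inaccurate probes have started by time $T$.

If $T+1$ is an exploitation step, one of the records counted in step 1 therefore comes from an accurate probe. That record is within $\zeta$ of some row $q(\hat s,\cdot)$, so $\Delta_{T+1}(q(\hat s,\cdot))\le3\zeta$. Hence $T+1$ is not lost.

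The two bounds above thus hold for every $T$. Adding the at most $SB$ accurate probes completes the proof. ∎

### 4.3 A Matching Lower Bound

Values in this section are not rescaled.

**Theorem 2.** Let $S\ge3$, $A\ge2$, $1-\gamma\le1/(4S^3)$, $\epsilon\le1/(1024S^6)$, $\delta\le1/4$ and $N\ge2^{12}$. There is a class $\mathcal M$ of $N$ models with $S$ states that has the following property. For every policy $\pi$ there is an environment $\mu$, with an exact aggregation in $\mathcal M$, such that with probability greater than $\delta$,
$$L^\epsilon_{\mu,\pi}\ge\min\Big\{\sqrt N,\ (128S^6\epsilon)^{-(\tau+1)}\log\frac N\delta\Big\}.$$

In this range, Theorems 1 and 2 agree up to a factor depending only on $S$, $A$ and $\gamma$ whenever $\epsilon^{-(\tau+1)}\log(N/\delta)\le\sqrt N$.

#### 4.3.1 The environments

We build a ladder with one rung for each split pair. Set
$$\kappa=\frac1{32S^3},\qquad\beta=\frac{\epsilon}{8\kappa^2}=128S^6\epsilon\le\frac18,\qquad p=\frac{8\epsilon}\kappa\le\frac\beta4,\qquad M=\Big\lfloor\beta^{-\tau}\log\frac N\delta\Big\rfloor.$$

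**The table.** Number the actions $0,\dots,A-1$ and let $\alpha(s)=s\bmod A$. All models share the table
$$v(s)=\frac1{2\theta}+2\kappa(Ss^2+s),\qquad q(s,a)=v(s)-\kappa[\![a\ne\alpha(s)]\!].$$
Its entries lie in $\frac1{2\theta}+[0,\frac18]$. The classes of $\alpha$ are as equal in size as possible, so exactly $\tau$ pairs are split.

The heights are distinct multiples of $2\kappa$. Indeed, for $s>s'$ the integer $S(s^2-s'^2)+(s-s')$ determines $s-s'$ by reduction modulo $S$, and then determines $s+s'$.

List the split pairs as $s_k^+>s_k^-$, for $k=1,\dots,\tau$, in increasing order of height $e_k$. Then

$$e_1\ge2\kappa,\qquad e_{k+1}\ge e_k+2\kappa,\qquad e_\tau+\kappa\le\tfrac1{16},\qquad\theta e_k\le\kappa/2.\tag{10}$$

Put $x_k(a)=q(s_k^+,a)-q(s_k^-,a)$. On rung $k$, call the action $\alpha(s_k^-)$ *cautious* and all other actions *bold*. The cautious action has $x_k(a)=e_k-\kappa$. A bold action has $x_k(a)\in\{e_k,e_k+\kappa\}$.

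**The transitions.** The observation is a position: the base $0$, or a rung $1,\dots,\tau$. The process starts at the base. Its dynamics depend on a fixed binary sequence $\omega$.

- At the base at time $t$, it moves to rung 1 with probability $p\omega_t$.
- After the cautious action on rung $k$, it stays there with probability $(e_k-\kappa)/(\gamma e_k)$.
- After a bold action $a$ on rung $k<\tau$, it moves to rung $k+1$ with probability $x_k(a)/(\gamma e_{k+1})$.
- In all remaining cases, the next position is the base.

By (10) these are probabilities, and the cautious action leads to the base with probability $(\kappa-\theta e_k)/(\gamma e_k)\ge8\kappa$.

**The models.** An *excursion* consists of a wait at the base and the following visit to the ladder. Group the excursions into consecutive *blocks* of $M$.

Let $\phi_0$ map the base to state 1 and rung $k$ to $s_k^-$. For $1\le j\le N$, let $\phi_j$ agree with $\phi_0$, except that it maps rung $k$ to $s_k^+$ during block $j$. The class is $\mathcal M=\{(\phi_j,q):1\le j\le N\}$.

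**The rewards.** Rewards are Bernoulli. In the reference environment $\mu_{0,\omega}$, the mean reward given the action and the next position is
$$Q_0(h_t,a_t)-\gamma V_0(h_{t+1})\in[\tfrac38,\tfrac58].$$
This is well defined because $V_0$ depends only on the position. The environment $\mu_{j,\omega}$ makes two changes, both confined to block $j$.

1. A bold action $a$ on rung $\tau$ has its mean reward raised by $x_\tau(a)$.
2. A transition from the base to the base at a time with $\omega_t=1$ has its mean reward lowered by $\gamma pe_1/(1-p)$.

All means remain in $[\frac14,\frac34]$.

By construction, $Q_0$ solves (2) in $\mu_{0,\omega}$. For $Q_j$ to solve (2) in $\mu_{j,\omega}$, we need $Q_j-Q_0$ to equal the expected change in reward plus $\gamma E(V_j-V_0)(h_{t+1})$. On rung $k$ in block $j$, both sides equal $x_k(a)$. At the base in block $j$, the equation reads $0=-\gamma p\omega_te_1+\gamma p\omega_te_1$. Elsewhere every term is zero. So model $j$ is an exact aggregation of $\mu_{j,\omega}$ for every $\omega$.

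Each model can also be supplied with an aggregated MDP, as in [9], without revealing $\omega$. Take the stochastic inverse to be supported on histories that end on a rung. Every state occurs there, and the dynamics there do not involve $\omega$.

#### 4.3.2 Proof of Theorem 2

Fix $\pi$. Call a time *daring* if the position is a rung and $\pi$ gives the bold actions total probability greater than $\epsilon/\kappa$. By (3), the following hold in $\mu_{j,\omega}$:

- every daring time outside block $j$ is a mistake;
- every non-daring time on a rung in block $j$ has loss at least $\kappa(1-\epsilon/\kappa)\ge\kappa/2$.

Draw the $\omega_t$ independently, each equal to 1 with a small probability $\rho>0$. Let $P_j$ be the resulting law under $\mu_{j,\omega}$. Every block ends almost surely.

*Choosing the block.* Let $F_j$ be the event that block $j$ contains a daring time and fewer than $\sqrt N$ earlier blocks do. At most $\lceil\sqrt N\rceil$ of these events occur on any path. So we can fix $j\le N$ with $P_0(F_j)\le2/\sqrt N$.

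*Bounding the information.* Stop the history at the first daring time in block $j$, or at the end of that block if there is none. The stopped history determines $F_j$. We bound the relative entropy between its laws under $P_0$ and $P_j$, in either direction, by the chain rule. Only rewards contribute. Two Bernoulli laws with means in $[\frac14,\frac34]$ that differ by $x$ have relative entropy at most $6x^2$.

A visit to a rung lasts at most $1/(8\kappa)$ steps in expectation. The probability that it ends with a bold action before the stopping time is therefore at most $(\epsilon/\kappa)/(8\kappa)=\beta$. To act boldly on rung $\tau$, an excursion must act boldly on all $\tau$ rungs. So the first reward change contributes at most
$$\tfrac6{256}M\beta^\tau\le\tfrac1{32}\log(N/\delta).$$

At the base, $\omega_t$ is independent of $h_t$. After averaging over it, the ladder is entered with probability $\rho p$, and the mean rewards given no entry differ by at most $\rho p$. Block $j$ has $M/(\rho p)$ base steps in expectation. So the second reward change contributes at most $6M\rho p$.

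Choose $\rho$ so small that both relative entropies are at most $\frac1{16}\log(N/\delta)$.

*Changing the measure.* We claim that $P_j(F_j^c)\ge2\delta$. We use the data processing bound $\mathrm{KL}(P\|P')\ge P(F)\log(1/P'(F))-\log2$, valid for any event $F$.

If $\delta\ge1/N$, then, since $N\ge2^{12}$,
$$P_j(F_j)\le\frac{\frac18\log N+\log2}{\frac12\log N-\log2}\le\frac12\le1-2\delta.$$
If $\delta<1/N$, then $P_0(F_j^c)\ge\frac12$ gives
$$\tfrac12\log\frac1{P_j(F_j^c)}\le\tfrac18\log\frac1\delta+\log2,$$
so $P_j(F_j^c)\ge\delta^{1/4}/4\ge2\delta$. This proves the claim.

*Counting mistakes.* On $F_j^c$, either there are at least $\sqrt N$ mistakes before block $j$, or block $j$ has no daring time. To handle the second case, fix $\omega$.

Call $t$ *armed* if it is a base step in block $j$ with $\omega_t=1$. At an armed time, let $m_t\le p$ be the conditional probability that $t+1$ is a non-daring time on rung 1. If $m_t>p/2$, then $t$ is a mistake, because (3) gives
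$$\ell_t\ge\gamma m_t\kappa/2>2\gamma\epsilon\ge\epsilon.$$

Define a process starting at one and changing only at armed times. Multiply it by 2 for a non-daring entry to the ladder, by 0 for a daring entry, and by 1 for no entry. If $m_t>p/2$, multiply it also by $e^{-p}$. The first factor has mean $1-p+2m_t$, so the process is a supermartingale.

Suppose block $j$ ends with no daring time and at most $M/(2p)$ mistakes. Then the process reaches at least $2^Me^{-M/2}\ge e^{M/6}$. Since $M>6\log(1/\delta)$, this has probability at most $e^{-M/6}<\delta$.

Hence, with $P_j$-probability greater than $\delta$, there are at least $\min\{\sqrt N,M/(2p)\}$ mistakes. By averaging, the same holds for some fixed $\omega$. Finally, $M/(2p)\ge\beta^{-\tau-1}\log(N/\delta)$. ∎

**Remark.** A deterministic policy never acts boldly at a non-daring time. The first reward change then contributes no information, so $M$ can be taken arbitrarily large and the lower bound becomes $\sqrt N$. Randomisation is therefore necessary in Theorem 1. In particular, no sharper analysis of the deterministic algorithm in [9] could give a bound logarithmic in $N$.

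### 4.4 Small Model Classes

When $N$ is small, the agent can afford to refute models one at a time. The agent below follows the most optimistic surviving model while a single gambler bets against that model. It needs neither $\epsilon$ nor $S$. In the algorithm and the proofs, values are again multiplied by $\theta$.

#### 4.4.1 Algorithm

**Algorithm 2.** Initially every model survives and has an *account* equal to one. Set $D_0^j=0$ for all $j$, and $W_0=1$. At each time $t$, do the following.

1. Choose a surviving model $i_t$ and an action $a_t$ maximising $Q_i(h_t,a)$, breaking ties in a fixed order. Call the maximum $U_t$, and take action $a_t$.
2. For all $N$ models, put $D_t^j=\min\{1,\gamma D^j_{t-1}+V_j(h_t)-Q_j(h_t,a_t)\}$ and $\lambda_t^j=D_t^j/12$.
3. Let $U_t'$ be the maximum of $V_i(h_{t+1})$ over the current survivors. Put
$$f_t^j=\frac{1-\lambda_t^j(\theta r_{t+1}+\gamma U_t')}{1-\lambda_t^jU_t},\qquad W_t=\frac1N\sum_j\prod_{s\le t}f_s^j.$$
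4. Multiply the account of $i_t$ by $W_t/W_{t-1}$. Remove $i_t$ if its account is at least $4/\delta$ and it is not the only survivor.

#### 4.4.2 A sample complexity bound for all accuracies

Write $D_t$, $\lambda_t$ and $f_t$ for the variables of model $\star$. The policy is deterministic, so $D_t=\min\{1,\gamma D_{t-1}+g_t\}$.

**Lemma 5.** With probability at least $1-\delta/2$, $\sum_tg_tD_t\le90N\log(8/\delta)$.

**Theorem 3.** Suppose $\mathcal M$ contains an exact aggregation of $\mu$, and let $\pi$ be the policy of Algorithm 2. With probability at least $1-\delta$, the unscaled values satisfy
$$\sum_{t\ge1}\big(V^*(h_t)-V^\pi(h_t)\big)^2\le\frac{2200N}{(1-\gamma)^3}\log\frac8\delta.$$
On this event, $L^\epsilon_{\mu,\pi}\le2200N\epsilon^{-2}(1-\gamma)^{-3}\log(8/\delta)$ for every $\epsilon>0$.

**Proof of Theorem 3.** Let $R_t=(\ell_t^2+2\gamma D_{t-1}\ell_t)/3\in[0,1]$ and $m=E_t\ell_{t+1}$. By (3),
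$$3R_t=g_t(g_t+2\gamma D_{t-1})+\gamma^2m^2+2\gamma m(g_t+\gamma D_{t-1}).$$
Both $g_t$ and $\gamma D_{t-1}$ are at most $D_t$, and their sum is at most $D_t+g_tD_t$. Hence
$$3R_t\le5g_tD_t+\gamma^2m^2+2\gamma mD_t.$$
Also $3E_tR_{t+1}\ge m^2+2\gamma mD_t$ and $m^2\ge\ell_t^2/2-g_t^2$. Together these give
$$E_tR_{t+1}\ge R_t+\theta\ell_t^2/6-2g_tD_t.$$
By Lemmas 1 and 5, $\theta\sum_t\ell_t^2\le2172N\log(8/\delta)$ with probability at least $1-\delta$. Undoing the scaling divides $\ell_t^2$ by $\theta^2$. ∎

**Proof of Lemma 5.** When $i_t=\star$, we have $U_t=Q^*(h_t,a_t)$ and $U_t'\ge V^*(h_{t+1})$. Then $E_tf_t^j\le1$ for every $j$. So the account of $\star$ is a supermartingale, and it stays below $4/\delta$ with probability at least $1-\delta/4$.

On that event $\star$ always survives. Every account stays below $8/\delta$, since $f_t^j\le12/11$. The product of the accounts is $W_T$, so
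$$\sum_{t\le T}\log f_t\le\log(NW_T)\le\log N+N\log(8/\delta).$$

Next define
$$f_t'=\frac{1+\lambda_t(\theta r_{t+1}+\gamma V^*(h_{t+1}))}{1+\lambda_tQ^*(h_t,a_t)}.$$
It has conditional mean one. So with probability at least $1-\delta/4$, $\sum_{t\le T}\log f'_t\le\log(4/\delta)$ for all $T$. We work on both events and bound $\sum_t\log(f_tf_t')$ from below.

Let $\Psi(\lambda,U,V)=\log(1-\lambda U)+\log(1+\lambda V)$. For $0\le V\le U\le1$ and $0\le\lambda\le\frac1{12}$, this is nonincreasing in $\lambda$ and lies in $[-1,0]$.

The logarithm of the numerator of $f_tf_t'$ depends on the reward through $b=\theta\lambda_tr_{t+1}\in[0,\theta\lambda_t]$. Its derivative in $b$ is at least $\frac1{1+\lambda_t}-\frac1{1-\lambda_t}\ge-3\lambda_t$. In the denominator, replacing $Q^*(h_t,a_t)$ by $V^*(h_t)$ raises the logarithm by at least $\lambda_tg_t/(1+\lambda_t)\ge g_tD_t/13$. Since $\lambda_{t+1}\ge\gamma\lambda_t$, we obtain
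$$\log(f_tf_t')\ge\Psi(\lambda_{t+1},U_t',V^*(h_{t+1}))-\Psi(\lambda_t,U_t,V^*(h_t))+\frac{g_tD_t}{13}-\frac{\theta D_t^2}{48}.$$

We have $U'_t=U_{t+1}$ except at the at most $N-1$ removals. So the $\Psi$ terms sum to at least $-N$. Summing $D_t^2-\gamma^2D_{t-1}^2\le2g_tD_t$ gives $\theta\sum_{t\le T}D_t^2\le2\sum_{t\le T}g_tD_t$. As $\frac1{13}-\frac1{24}\ge\frac1{30}$,
$$\frac1{30}\sum_{t\le T}g_tD_t\le N+\log N+N\log\frac8\delta+\log\frac4\delta\le3N\log\frac8\delta$$
for every $T$. ∎

## 5 Conclusion

A class containing a small exact $Q^*$-aggregation can be learned with a number of mistakes logarithmic in the size of the class. This requires no Markov property, resets or coverage assumption. For large classes and discount rates near one, the optimal rate is $\epsilon^{-(\tau+1)}\log(N/\delta)$. The exponent is quadratic in the number of states, because an error can pass through every split pair of states before the rewards reveal it. For small classes, Theorem 3 replaces the logarithmic factors in (1) by $\log(8/\delta)$ and holds at all accuracies at once.

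Several questions remain open. We have not determined the best dependence of the prefactor in Theorem 1 on $S$, $A$ and $\gamma$, the exponent for small $\gamma$, or the exact rate for intermediate $N$. Both algorithms assume that the aggregation is exact, and both enumerate the class.

## References

[1] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[2] P. Amortila, D. J. Foster, N. Jiang, A. Krishnamurthy and Z. Mhammedi. Reinforcement learning under latent dynamics: toward statistical and algorithmic modularity. arXiv:2410.17904, 2024.

[3] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.

[4] S. Dong, B. Van Roy and Z. Zhou. Simple agent, complex environment: efficient reinforcement learning with agent states. arXiv:2102.05261, 2021.

[5] D. J. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

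[6] D. P. Helmbold, N. Littlestone and P. M. Long. Apple tasting. *Information and Computation* 161, 2000.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[8] M. Hutter. Extreme state aggregation beyond MDPs. arXiv:1407.3341, 2014.

[9] D. Johnston. Non-Markovian state aggregation for reinforcement learning. Research report, 2015.

[10] T. Lattimore, M. Hutter and P. Sunehag. The sample-complexity of general reinforcement learning. ICML, 2013. arXiv:1308.4828.

[11] O.-A. Maillard, R. Munos and D. Ryabko. Selecting the state-representation in reinforcement learning. NIPS, 2011. arXiv:1302.2552.

[12] A. Modi, N. Jiang, A. Tewari and S. Singh. Sample complexity of reinforcement learning using linearly combined model ensembles. arXiv:1910.10597, 2019.

[13] R. Ortner, O.-A. Maillard and D. Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. arXiv:1405.2652, 2014.

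[14] G. Shafer and V. Vovk. *Game-Theoretic Foundations for Probability and Finance*. Wiley, 2019.

[15] P. Sunehag and M. Hutter. Rationality, optimism and guarantees in general reinforcement learning. *Journal of Machine Learning Research* 16, 2015.

[16] L. van der Laan, V. Syrgkanis and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.

[17] T. Xie and N. Jiang. Batch value-function approximation with only realizability. ICML, 2021. arXiv:2008.04990.
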